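# Estimating diversity with one product: A short proof of the greenlining sample complexity bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Borgs, Chayes, Haghtalab, Kalai, and Vitercik (2019) bounds the amount of data needed to estimate the diversity of every sufficiently inclusive selection criterion in a VC class. We give a proof from first principles that fits on a page. Any inaccurate estimate makes a certain product of linear factors exponentially large, while the expected maximum of these products is at most a count of patterns. One application of Markov's inequality finishes the argument. We also correct the statement: its factor $\log\frac1\epsilon$ should read $\log\frac1{c\epsilon}$, where $c$ is the least acceptance probability under consideration. This is what the original proof yields, and we show that the printed form is false if its constant is independent of $c$.

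## Introduction

A university that compares admissions rules on past applicants needs its diversity estimates to be accurate for all the rules at once. Each estimate is an average over the applicants whom the rule accepts, so it is a ratio of two random sums. The denominator is small for a selective rule, and it may even vanish.

Borgs et al. (2019, Theorem 1) prove that these ratios converge uniformly. They import a relative deviation inequality for real-valued functions, which rests on a covering number bound (Anthony and Bartlett, 2009, Theorems 18.4 and 19.7). They bound the VC dimension of an auxiliary class, apply the inequality to the numerator and to the denominator, and carry both errors through the ratio in each direction.

We estimate neither the numerator nor the denominator. Instead, we use the inequality

$$\mathbb E\,\sup_{g\in\mathcal G}\ \prod_{i=1}^N\bigl(1+g(e_i)-\mathbb E g\bigr)\ \le\ \text{the largest number of patterns of }\mathcal G\text{ on }2N\text{ points}.$$

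Its proof takes a few lines, because every factor is linear and can be averaged exactly. A single use of it rules out overestimates, underestimates, and empty selections together. We need no Chernoff or Hoeffding bound, no covering numbers, and no notion of dimension for real-valued functions. The only combinatorial input is Sauer's lemma, whose proof we include.

### Related work

**Relative deviation bounds.** The original argument can be made more elementary by replacing the inequality it imports. Csikós and Mustafa (2022) present a folklore proof for finite set systems, using Chernoff's bound and repeated subsampling. The simplest treatment of real-valued functions that we know, and the work closest to ours, is by Portier (2026). It combines a convexity lemma for self-normalized exponentials, a sub-Gaussian bound, and two rounds of symmetrization. Either route still leaves the auxiliary class and the ratio to be handled. In contrast, our proof symmetrizes once and has none of these other steps.

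**Conditional averages.** Balsubramani et al. (2019) prove uniform convergence of empirical conditional probabilities, and Tosh and Hsu (2022) treat bounded losses. Their error bounds depend on the observed number of accepted examples. Deducing a sample size from them takes a second uniform bound on that number, which our proof does not need.

**Symmetrization.** Counting patterns on a double sample is due to Vapnik and Chervonenkis (1971). Averaging out the second sample inside a moment bound appears in Panchenko (2003), Catoni (2004), and Portier (2026). In the special case of sets that the sample misses entirely, Portier also uses a statistic whose mean is exactly one per pattern.

**Betting and ratios.** Products of linear factors are standard in mean estimation by betting (Orabona and Jun, 2021; Waudby-Smith and Ramdas, 2024), and Jang et al. (2023) use them for PAC-Bayes bounds. Our two-sample factor is the payoff of Shekhar and Ramdas (2021). Offsetting a sum by its sum of squares appears in Liang, Rakhlin, and Sridharan (2015). Studying a ratio through its numerator minus a multiple of its denominator is the method of Fieller (1954). Our contribution is to combine these ideas into a direct proof.

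## The model and notation

An example is a pair $e=(x,z)\in X\times[0,1]$, where $x$ is observable and $z$ is a protected attribute. A criterion is a map $t:X\to\{0,1\}$, and $T$ is a class of criteria. Given a distribution $\mu$ over examples, we write

$$p_t=\Pr[t(x)=1]\qquad\text{and, when }p_t>0,\qquad \theta_t=\mathbb E[z\mid t(x)=1].$$

The sample $E$ consists of $N$ independent examples $e_i=(x_i,z_i)\sim\mu$. Let $E_t$ be the multi-set of those that $t$ accepts, and let $f_m(t,E)$ be the average of $z$ over $E_t$.

We count an empty selection as a failure. To do so, when $E_t$ is empty we let $f_m(t,E)$ be an endpoint of $[0,1]$ farthest from $\theta_t$, so that its error is at least $\frac12$. Whether or not $E_t$ is empty, every real $a$ satisfies

$$\sum_{i=1}^N t(x_i)(z_i-a)=|E_t|\,\bigl(f_m(t,E)-a\bigr).\tag{1}$$

**Notation.** We write $\mathbb Eg$ for $\mathbb E_{e\sim\mu}[g(e)]$ and $[k]$ for $\{1,\dots,k\}$. As usual, we assume that the suprema below are measurable, which is automatic for a countable class of measurable criteria.

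## Diversity estimation guarantees

We measure the size of a class by the number of patterns it produces.

**Definition 1 (Patterns and VC dimension).** For a class $\mathcal G$ of functions, $\Pi_{\mathcal G}(n)$ is the largest number of distinct vectors $(g(y_1),\dots,g(y_n))$, $g\in\mathcal G$, over all choices of points $y_1,\dots,y_n$. The VC dimension $\mathrm{VCdim}(T)$ is the largest $n$ with $\Pi_T(n)=2^n$.

Our main result is a short proof, given in the appendix, of the following guarantee.

**Theorem 1.** *Let $v=\mathrm{VCdim}(T)<\infty$, $c\in(0,1]$, $\epsilon\in(0,1/2)$, and $\delta\in(0,1)$. Suppose that*

$$N\ \ge\ N_0=\frac{64}{c\epsilon^2}\left(v\ln\frac{64}{c\epsilon^2}+\ln\frac{8}{\epsilon\delta}\right).$$

*Then with probability at least $1-\delta$, every $t\in T$ with $p_t\ge c$ satisfies $|f_m(t,E)-\theta_t|\le\epsilon$.*

For $v\ge1$, this gives

$$N_0=O\!\left(\frac1{c\epsilon^2}\left(v\log\frac1{c\epsilon}+\log\frac1\delta\right)\right).\tag{2}$$

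The degenerate case $v=0$ is covered by a remark after the proof.

The idea is to place a threshold $a$ well inside the gap between an inaccurate estimate and its target. With the right sign, the function $\pm t(x)(z-a)$ has a negative mean but a nonnegative sum over the sample. Subtracting that negative mean raises every factor of the product, including the factors of rejected examples. The product is therefore large however few examples $t$ accepts.

### The dependence on the acceptance probability

Borgs et al. print (2) with $\log\frac1\epsilon$ in place of $\log\frac1{c\epsilon}$. The two forms agree when $c$ is a constant, and more generally when $c\ge\epsilon^{O(1)}$. However, their Claims 3 and 4 substitute $\beta=c\epsilon/2$ into a bound containing $\log\frac1\beta$, so what their proof establishes is (2). The next result shows that no proof, and no other estimator, can remove the extra logarithm. It plays no part in the proof of Theorem 1.

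**Theorem 2.** *Let $v\ge1$ and $k\ge2$ be integers, and let $\epsilon\in(0,1/8]$. There are a class $T$ of VC dimension $v$ and a family of distributions, under each of which $p_t=1/k$ for all $t\in T$, with the following property. Any estimator that, under each distribution in the family, finds all the $\theta_t$ to within $\epsilon$ with probability at least $1/2$ needs*

$$N\ge\frac{kv}{128\,\epsilon^2}\ln\frac k{64}.$$

Take $v=1$, $c=1/k$, $\epsilon=1/8$, and $\delta=1/2$. The printed bound promises that $O(k)$ examples suffice, whereas $\Omega(k\log k)$ are necessary.

Theorem 2 also shows that the correction concedes only what it must. Let $\epsilon\le1/8$ and $\delta\le1/2$. The expression in (2) exceeds the printed one by $\frac{v}{c\epsilon^2}\log\frac1c$. If $c>2^{-12}$, the printed bound absorbs this term. Otherwise, Theorem 2 with $k=\lfloor1/c\rfloor$ shows that the term is necessary up to a constant. In this range, Theorem 1 therefore implies the printed bound in every parameter regime where that bound is true.

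## Limitations

Like the original proof, ours leaves a factor $\log\frac1\epsilon$ in the dimension term. The sharper relative deviation bound of Li, Long, and Srinivasan (2001) removes it, at the cost of a chaining argument. We have not optimized constants. We also treat only independent examples, and do not revisit the separate theorem of Borgs et al. on correlated ones.

## Conclusion

Uniform estimation of diversity does not require separate control of a numerator and a denominator. Every kind of failure makes a product of linear factors large, and a count of patterns shows that this is unlikely. This proves the guarantee of Borgs et al., in its corrected form, with explicit constants.

## Proofs of the estimation guarantees

We begin with a convenient form of Sauer's lemma, proved by the usual induction.

**Lemma 1 (Sauer, 1972).** *If $\mathrm{VCdim}(T)\le v$ and $s\in(0,1]$, then $\Pi_T(n)\le s^{-v}(1+s)^n$.*

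*Proof.* We prove this bound on $|F|$ for every $F\subseteq\{0,1\}^n$ of VC dimension at most $v$. If $n=0$ or $v=0$, then $|F|\le1$. Otherwise, let $F_b=\{y:(y,b)\in F\}$ for $b\in\{0,1\}$. The union $F_0\cup F_1$ has dimension at most $v$. The intersection has dimension at most $v-1$, since any set of coordinates it shatters is shattered by $F$ together with the last coordinate. By induction,

$$|F|=|F_0\cup F_1|+|F_0\cap F_1|\le\bigl(s^{-v}+s^{1-v}\bigr)(1+s)^{n-1}=s^{-v}(1+s)^n.\qquad\square$$

Next, we prove the product inequality from the introduction.

**Lemma 2.** *Let $\mathcal G$ be a class of functions from examples to $[-\frac12,\frac12]$, and let $W_g=\prod_{i=1}^N\bigl(1+g(e_i)-\mathbb Eg\bigr)$. Then $\mathbb E\sup_{g\in\mathcal G}W_g\le\Pi_{\mathcal G}(2N)$.*

*Proof.* Let $E'=(e_1',\dots,e_N')$ be an independent copy of $E$, and put $\Delta_i(g)=g(e_i)-g(e_i')\in[-1,1]$. By independence, $W_g=\mathbb E_{E'}\prod_i(1+\Delta_i(g))$. Exchanging $e_i$ with $e_i'$ negates $\Delta_i$ and preserves the joint distribution of the samples. Hence, for independent uniform signs $\sigma_i\in\{-1,1\}$,

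$$\mathbb E\sup_g W_g\ \le\ \mathbb E_{E,E'}\sup_g\prod_{i=1}^N\bigl(1+\Delta_i(g)\bigr)\ =\ \mathbb E_{E,E'}\,\mathbb E_\sigma\sup_g\prod_{i=1}^N\bigl(1+\sigma_i\Delta_i(g)\bigr).$$

For fixed $E$ and $E'$, the last supremum ranges over at most $\Pi_{\mathcal G}(2N)$ distinct functions of $\sigma$. Each is nonnegative and has mean exactly $1$. Bounding their maximum by their sum proves the lemma. $\square$

### Proof of Theorem 1

Put $\lambda=\epsilon/4<1/8$ and $s=c\lambda^2/4=c\epsilon^2/64$. Let $\mathcal G$ consist of the functions

$$g(x,z)=\pm\lambda\,t(x)(z-a),$$

where $t\in T$ and $a\in(0,1)$ is an integer multiple of $\lambda$. Each satisfies $|g(x,z)|\le\lambda t(x)$. There are two signs and fewer than $1/\lambda$ values of $a$, so Lemma 1 gives

$$\Pi_{\mathcal G}(2N)\le\frac2\lambda\,\Pi_T(2N)\le\frac8\epsilon\,s^{-v}e^{2sN}.\tag{3}$$

Suppose some $t$ with $p_t\ge c$ has an estimate $f=f_m(t,E)$ with $|f-\theta_t|>\epsilon=4\lambda$. Choose a multiple $a$ of $\lambda$ strictly between $\theta_t$ and $f$ such that $\lambda\le|a-\theta_t|\le2\lambda$. Then $|f-a|>2\lambda$. Let $g\in\mathcal G$ be given by $t$, $a$, and the sign of $f-\theta_t$. By (1),

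$$\sum_{i=1}^N g(e_i)=\lambda|E_t|\,|f-a|\ \ge\ 2\lambda^2|E_t|\ \ge\ 2\sum_{i=1}^N g(e_i)^2.$$

Meanwhile, $\eta=-\mathbb Eg=\lambda p_t|a-\theta_t|$ satisfies $4s\le\eta\le2\lambda^2<1/8$. We apply $\ln(1+u)\ge u-u^2$, valid for $|u|\le\frac12$, to each $u=g(e_i)+\eta$. Since $u^2\le2g(e_i)^2+2\eta^2$, we obtain

$$\ln W_g\ \ge\ \sum_{i=1}^N\bigl(g(e_i)-2g(e_i)^2\bigr)+N\eta(1-2\eta)\ \ge\ 3sN.$$

Thus any failure forces $\sup_{g\in\mathcal G}W_g\ge e^{3sN}$. By Markov's inequality, Lemma 2, and (3), this has probability at most $\frac8\epsilon s^{-v}e^{-sN}$, which is at most $\delta$ when $N\ge N_0$. $\square$

*Remark.* If $v=0$, then $T$ has a single criterion, and the proof needs only one value of $a$ for each sign. The factor $8/\epsilon$ then becomes $2$, so $\frac{64}{c\epsilon^2}\ln\frac2\delta$ examples suffice.

### Proof of Theorem 2

We use the standard method of hiding one slightly biased criterion among many and comparing with an unbiased distribution.

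Let $X=[v]\times[k]$. For each $h:[v]\to[k]$, let $t_h$ accept exactly the points $(j,h(j))$, and let $T$ consist of these criteria. This class shatters any set with one point in each row $\{j\}\times[k]$, and no criterion accepts two points in the same row. Hence $\mathrm{VCdim}(T)=v$.

Under $\mu_h$, let $x$ be uniform on $X$, and let $z\in\{0,1\}$ have conditional mean $\frac12+4\epsilon\,t_h(x)$. Every criterion has acceptance probability $1/k$, and

$$\theta_{t_{h'}}=\frac12+\frac{4\epsilon}{v}\,\bigl|\{j:h'(j)=h(j)\}\bigr|.$$

Given an estimator as in the theorem, let $\hat h$ index a criterion with the largest estimate. Let $A_h$ be the event that $\hat h$ agrees with $h$ in at least $v/2$ places. If all estimates are accurate to within $\epsilon$, then $\theta_{t_{\hat h}}\ge\theta_{t_h}-2\epsilon=\frac12+2\epsilon$, so $A_h$ occurs. Therefore $\mu_h^N(A_h)\ge\frac12$ for every $h$.

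Under $\mu_0$, let $x$ be uniform and let $z$ be an independent fair bit. Any fixed function agrees with a uniformly random $h$ in at least $v/2$ places with probability at most $2^vk^{-v/2}$. By averaging, some $h$ satisfies $\mu_0^N(A_h)\le(4/k)^{v/2}$.

The density of $\mu_h$ with respect to $\mu_0$ is $1+8\epsilon\,t_h(x)(2z-1)$, and its second moment under $\mu_0$ is $1+64\epsilon^2/k$. The Cauchy–Schwarz inequality now gives

$$\frac14\le\mu_h^N(A_h)^2\le\left(1+\frac{64\epsilon^2}{k}\right)^{N}\mu_0^N(A_h)\le e^{64\epsilon^2N/k}\left(\frac4k\right)^{v/2}.$$

Taking logarithms and using $v\ge1$, we conclude that

$$\frac{64\epsilon^2N}{k}\ \ge\ \frac v2\ln\frac k4-\ln4\ \ge\ \frac v2\ln\frac k{64}.\qquad\square$$
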